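# A Dini integral governs the complexity of monotone variational inequality and fixed point problems with uniformly continuous operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Wu, Shehu and Huang proposed an alternated inertial algorithm for variational inequality and fixed point problems whose operator is only uniformly continuous. We determine how fast such problems can be solved when the operator is monotone and the mapping is nonexpansive. Let $\omega$ be any concave modulus of continuity, let $R$ bound the distance to a common solution, and put $t=R/\sqrt N$. Let $N$ exceed an absolute constant and let the dimension exceed $3N$. The smallest residual that a deterministic method knowing $\omega$ and $R$ can guarantee with $N$ evaluations is then, up to absolute constants,
$$\inf_{0<\delta\le t}\Big\{\omega(\delta)+\frac1{\sqrt N}\int_\delta^t\frac{\omega(r)}r\,dr\Big\}.$$
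Requiring also a fixed point residual at most $\sigma$, where $\sigma/t$ exceeds an absolute constant, adds the term $t\omega(t)/\sigma$. For $\omega(r)=\log^{-a}(1/r)$, the optimal rate is $N^{-\min\{a,1\}/2}$ up to logarithms, whereas the worst-case rate of the algorithm of Wang et al. is no better than $\log^{-a}N$.

**Keywords:** variational inequality; fixed point; uniform continuity; Dini integral; lower complexity bound

**Mathematics Subject Classification:** 47H05, 47H09, 65K15, 90C60

## 1. Introduction

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$, with normal cone $N_D$, and let $\mathscr A,\mathscr T:H\to H$. The variational inequality problem (VIP) asks for a point $x\in D$ at which the residual
$$\operatorname{res}(x)=\operatorname{dist}\big(0,\mathscr Ax+N_D(x)\big)$$
vanishes. We write $\Delta$ for the set of solutions that are also fixed points of $\mathscr T$.

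Many methods for the VIP descend from the extragradient method of Korpelevich [1],
$$s_n=P_D(x_n-\tau\mathscr Ax_n),\qquad x_{n+1}=P_D(x_n-\tau\mathscr As_n).\tag{1.1}$$
Censor et al. [2] used a half-space in the second projection, and Nadezhkina and Takahashi [3] added a fixed point step. Wang, Wu, Shehu and Huang [4] combined these ideas with alternated inertia:
$$\begin{cases}h_n=x_n\ \ (n\text{ even}),\qquad h_n=x_n+\varpi(x_n-x_{n-1})\ \ (n\text{ odd}),\\ s_n=P_D(h_n-\tau_n\mathscr Ah_n),\qquad e_n=P_{\mathscr H_n}(h_n-\tau_n\mathscr As_n),\\ x_{n+1}=(1-\kappa_n)e_n+\kappa_n\mathscr Te_n.\end{cases}\tag{1.2}$$
Here $\mathscr H_n=\{x:\langle h_n-\tau_n\mathscr Ah_n-s_n,x-s_n\rangle\le0\}$, the parameters satisfy $\gamma>0$, $l,\mu\in(0,1)$ and $0<\varpi<1/2$, and $\tau_n$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which
$$\tau_n\langle\mathscr As_n-\mathscr Ah_n,s_n-e_n\rangle\le\mu\|s_n-h_n\|\|s_n-e_n\|.\tag{1.3}$$
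Their weak convergence theorem allows a pseudo-monotone operator with an arbitrary modulus of continuity, and it gives no rate. We ask what rate is possible under this continuity hypothesis.

The closest quantitative results assume more regularity or use another measure of error. For pseudo-monotone $\nu$-Hölder operators, Dang and Lan [5] obtained the residual $O(N^{-\nu/2})$. For monotone Lipschitz operators the optimal order is $1/N$ [6,7], and the same order is optimal for nonexpansive mappings [8]. Nemirovski [9] proved the rate $N^{-(1+\nu)/2}$ for the weak gap of monotone Hölder problems; see [10,11] for universal methods and wider continuity classes. Recent lower bounds cover higher-order smoothness [12] and $(L_0,L_1)$-Lipschitz operators [13].

We treat every modulus $\omega$. For a common solution within distance $R$, put
$$t=\frac R{\sqrt N},\qquad \Gamma_N=\inf_{0<\delta\le t}\Big\{\omega(\delta)+\frac1{\sqrt N}\int_\delta^t\frac{\omega(r)}r\,dr\Big\}.\tag{1.4}$$
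For monotone $\mathscr A$, nonexpansive $\mathscr T$ and deterministic methods in high dimension, we prove that the optimal residual has order $\Gamma_N+t\omega(t)/\sigma$, where $\sigma\gtrsim t$ is the fixed point tolerance. The Lipschitz and gap results suggest $\omega(t)/\sqrt N$ in place of $\Gamma_N$. That guess can be wrong by a power of $N$, because all scales between $\delta$ and $t$ contribute. Our lower bounds use problems admitted in [4]. Our upper bound needs monotonicity and knowledge of $\omega$ and $R$.

The main lower bound combines the resisting oracle of Nemirovski and Yudin [14] with the extension argument of Debrunner and Flor [15] and Minty [16]. The new step is to add a quartic term to the monotonicity inequality. Whenever earlier answers are averaged, this term leaves room for a new direction at a finer scale.

The upper bound is an inexact proximal point method [17] with inner steps of Tseng [18]. Regularization at geometrically decreasing scales appears in [19–21]; see [22] for the related logarithmic factors in stochastic problems. Here we need the errors of the scales to add in squares, and we need a warm start to avoid an extra logarithm.

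Section 2 fixes the model, Section 3 proves the bounds, and Section 4 evaluates them and compares them with scheme (1.2).

## 2. Preliminaries

The letter $C$ denotes absolute constants, which may change from line to line. We write $c(s)=\max\{-1,\min\{1,s\}\}$.

**Definition 2.1.** *A modulus is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. An operator $\mathscr A$ has modulus $\omega$ if $\|\mathscr Ax-\mathscr Ay\|\le\omega(\|x-y\|)$ for all $x,y\in H$.*

Every uniformly continuous operator on $H$ has a modulus. Since $\omega(r)/r$ is nonincreasing,
$$\omega(d)\min\{1,r/d\}\le\omega(r)\le\omega(d)\max\{1,r/d\}\qquad(r,d>0).\tag{2.1}$$

**Definition 2.2.** *An $N$-point method is a deterministic rule that produces $x_1,\dots,x_N\in H$ and returns $x_N\in D$. The point $x_k$ may depend in any way on $D$, $\omega$, $R$, $N$, the tolerances, and the values $\mathscr Ax_i,\mathscr Tx_i$ for $i<k$.*

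**Lemma 2.1.** *We have $\omega(t)/\sqrt N\le\Gamma_N\le\omega(t)$. If $N'\le N\le KN'$, then $\Gamma_{N'}\le2K\Gamma_N$.*

*Proof.* The choice $\delta=t$ gives the upper bound. Concavity gives $\int_\delta^t\omega(r)\,dr/r\ge\omega(t)-\omega(\delta)$, and the lower bound follows. For $t'=R/\sqrt{N'}$ we have $\int_t^{t'}\omega(r)\,dr/r\le\sqrt K\,\omega(t)$. Hence $\Gamma_{N'}\le\sqrt K\,\Gamma_N+K\omega(t)/\sqrt N\le2K\Gamma_N$. □

The next lemma is the existence theorem for variational inequalities, applied to a simplex.

**Lemma 2.2.** [23] *Let $f_1,\dots,f_m$ be continuous real functions on the probability simplex of $\mathbb R^m$. There is a probability vector $\pi$ with $f_i(\pi)\ge\sum_j\pi_jf_j(\pi)$ for every $i$.*

**Lemma 2.3.** *Let $X,X'$ be independent, identically distributed random vectors with finitely many values in a Euclidean space, and let $X_0=X-\mathbb EX$. Then*
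$$\tfrac12\mathbb E\|X-X'\|^2=\mathbb E\|X_0\|^2,\qquad \tfrac12\mathbb E\|X-X'\|^4\ge\mathbb E\|X_0\|^4+\big(\mathbb E\|X_0\|^2\big)^2.$$

*Proof.* Write $\|X-X'\|^2=\|X_0\|^2+\|X_0'\|^2-2\langle X_0,X_0'\rangle$, and take the expectations of this expression and of its square. Terms linear in $\langle X_0,X_0'\rangle$ have mean zero. □

**Lemma 2.4.** [24] *If $F:H\to H$ is monotone and continuous, then $F+N_D$ is maximally monotone, so its resolvents are defined on $H$. A mapping $\mathscr T$ is nonexpansive if and only if $G=I-\mathscr T$ satisfies $\langle Gx-Gy,x-y\rangle\ge\frac12\|Gx-Gy\|^2$ for all $x,y$.*

## 3. Main results

We fix a modulus $\omega$ and a number $R>0$, and consider the following problems.

**Assumption 3.1.**

(a) *$\mathscr A:H\to H$ is monotone and has modulus $\omega$;*

(b) *$\mathscr T:H\to H$ is nonexpansive, and $\Delta$ contains a point $x^*$ with $\|x^*\|\le R$.*

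---

**Algorithm 1**

**Initialization:** Given $N\ge1$ and $t\le\sigma<\infty$, put
$$\beta=\frac{t\omega(t)}{\sigma^2},\quad F=\mathscr A+\beta(I-\mathscr T),\quad\varepsilon=2\Gamma_N,\quad d_j=4^{-j}t,\quad w_j=\max\{\omega(d_j),\varepsilon\}.$$
Let $J\ge0$ be the first index with $w_J=\varepsilon$, and set
$$n_j=4^{-j}N+\sqrt N\,w_j/\varepsilon\quad(j\le J),\qquad n_j=n_{j-1}/4\quad(j>J).$$
Let $M\ge J$ be the last index with $n_M\ge1$. Put $\lambda_j=n_jd_j/w_j$, $\rho_j=5d_j\sqrt{n_j}$ and $z_0=\hat g_{-1}=0$.

**Iterative step:** For $j=0,\dots,M$:

**Step 1.** Set $x=z_j-\lambda_j\hat g_{j-1}$, $\tau=d_j/(6w_j)$ and $\alpha=\tau/\lambda_j=1/(6n_j)$.

**Step 2.** An epoch consists of $\lceil18n_j\rceil$ replacements of $x$ by $x^+$, where
$$s=P_D\Big(\frac{x-\tau Fx+\alpha z_j}{1+\alpha}\Big),\qquad x^+=s-\tau(Fs-Fx).$$
Run epochs until one of them ends within distance $\rho_j$ of its starting point.

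**Step 3.** Set $z_{j+1}=x$ and $\hat g_j=(z_j-z_{j+1})/\lambda_j$.

**Output:** $\hat x=P_D\big(z_{M+1}-(d_M/\varepsilon)Fz_{M+1}\big)$.

---

The first two lemmas analyze this algorithm under Assumption 3.1, and the next two give the lower bounds. Put
$$B=F+N_D,\qquad y_j=(I+\lambda_jB)^{-1}z_j,\qquad g_j=(z_j-y_j)/\lambda_j\in By_j.$$
Since $\beta\le\omega(t)/t\le w_j/d_j$, inequality (2.1) gives
$$\|Fx-Fx'\|\le3w_j\max\{1,\|x-x'\|/d_j\}.\tag{3.1}$$

**Lemma 3.1.** *If stage $j$ starts at distance $E_0$ from $y_j$, it uses at most $Cn_j(1+E_0^2/\rho_j^2)$ evaluations, and $\|z_{j+1}-y_j\|\le\rho_j$.*

*Proof.* We have $x-x^+\in\tau Bs+\alpha(s-z_j)$ and $0\in\tau By_j+\alpha(y_j-z_j)$. Hence $\langle x-x^+,s-y_j\rangle\ge\alpha\|s-y_j\|^2$. By (3.1), $\|x^+-s\|^2\le\frac14(d_j^2+\|x-s\|^2)$. As $\alpha\le1/6$,
$$\begin{aligned}\|x^+-y_j\|^2&=\|x-y_j\|^2-\|x-s\|^2+\|x^+-s\|^2-2\langle x-x^+,s-y_j\rangle\\&\le\|x-y_j\|^2-\tfrac34\|x-s\|^2-2\alpha\|s-y_j\|^2+\tfrac14d_j^2\\&\le(1-\alpha)\|x-y_j\|^2+\tfrac14d_j^2.\end{aligned}$$
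The distance $E_k$ to $y_j$ after $k$ epochs therefore satisfies $E_{k+1}^2\le e^{-3}E_k^2+\frac32n_jd_j^2$. Thus $E_{k+1}\le(E_k+\rho_j)/4$ and $E_k\le4^{-k}E_0+\rho_j/3$.

The next epoch moves $x$ by at most $E_k+E_{k+1}$, which is at most $\rho_j$ once $4^{-k}E_0\le\rho_j/6$. This bounds the cost. When the stopping test holds, $E_k\le E_{k+1}+\rho_j$, and so $E_{k+1}\le2\rho_j/3$. □

**Lemma 3.2.** *Algorithm 1 uses at most $CN$ evaluations, and*
$$\operatorname{res}(\hat x)\le C\Big(\Gamma_N+\frac{t\omega(t)}\sigma\Big),\qquad\|\hat x-\mathscr T\hat x\|\le C\sigma.$$

*Proof.* **Parameters.** Choose $\delta$ for which the expression in (1.4) is at most $\varepsilon$. For $1\le j<J$ we have $d_j>\delta$ and $w_j\le\int_{d_j}^{d_{j-1}}\omega(r)\,dr/r$. Lemma 2.1 gives $w_0\le\varepsilon\sqrt N$. Hence $\sum_{j\le J}w_j\le3\varepsilon\sqrt N$.

Put $\varepsilon_j=\rho_j/\lambda_j=5w_j/\sqrt{n_j}$. For $j\le J$ we have $\varepsilon_j^2\le25\varepsilon w_j/\sqrt N$. For $j>J$, both $n_j$ and $\varepsilon_j^2$ are geometric, and $1\le n_M<4$. Therefore
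$$\sum_{j\le M}n_j\le CN,\qquad\sum_{j\le M}\varepsilon_j^2\le C\varepsilon^2.\tag{3.2}$$
The ratios $w_j/w_{j-1}$ and $n_j/n_{j-1}$ lie in $[1/4,1]$, and $n_j/w_j$ is nonincreasing. Consequently,
$$\rho_{j-1}\le8\rho_j,\qquad\varepsilon_{j-1}\le4\varepsilon_j,\qquad\lambda_j\le\lambda_{j-1}/4.\tag{3.3}$$

**Accumulation of errors.** Put $G=I-\mathscr T$, $y_{-1}=x^*$, $g_{-1}=0\in Bx^*$ and $b_j=(z_j-y_{j-1})/\lambda_j$. By Lemma 3.1, (3.3) and $R\le\rho_0$, we have $\|b_j\|\le8\varepsilon_j$. Since $y_j-y_{j-1}=\lambda_j(b_j-g_j)$, monotonicity and Lemma 2.4 give
$$\frac\beta2\|Gy_j-Gy_{j-1}\|^2\le\lambda_j\langle g_j-g_{j-1},b_j-g_j\rangle.\tag{3.4}$$
In particular the right side is nonnegative, so
$$\|g_j\|^2-\|g_{j-1}\|^2+\|g_j-g_{j-1}\|^2\le2\langle g_j-g_{j-1},b_j\rangle\le\tfrac12\|g_j-g_{j-1}\|^2+2\|b_j\|^2.$$
Summation yields, for every $k\le M$,
$$\|g_k\|^2+\frac12\sum_{j\le k}\|g_j-g_{j-1}\|^2\le128\sum_{j\le k}\varepsilon_j^2.\tag{3.5}$$
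Thus $\|g_M\|\le C\varepsilon$, and the right side of (3.4) is at most $C\lambda_j\sum_{i\le j}\varepsilon_i^2$. Using $Gy_{-1}=0$, (3.3) and $w_i\le2\omega(t)$, we get
$$\sqrt\beta\,\|Gy_M\|\le C\sum_j\sqrt{\lambda_j}\sum_{i\le j}\varepsilon_i\le C\sum_i\varepsilon_i\sqrt{\lambda_i}\le C\sum_i\sqrt{d_iw_i}\le C\sqrt{t\omega(t)}.$$
Hence $\|Gy_M\|\le C\sigma$.

**Cost.** We have $\|\hat g_{j-1}-g_{j-1}\|\le4\varepsilon_j$, so stage $j$ starts with $E_0/\rho_j\le4+\|g_j-g_{j-1}\|/\varepsilon_j$. The weights $n_j/\varepsilon_j^2=(n_j/w_j)^2/25$ are nonincreasing. Summation by parts in (3.5) therefore gives
$$\sum_j\frac{n_j}{\varepsilon_j^2}\|g_j-g_{j-1}\|^2\le256\sum_jn_j.$$
By Lemma 3.1 and (3.2), the total cost is at most $CN$.

**Output.** Put $z=z_{M+1}$ and $\tau=d_M/\varepsilon$. Then $\|z-y_M\|\le10d_M$, $w_M=\varepsilon$ and $y_M=P_D(y_M-\tau(Fy_M-g_M))$. Nonexpansiveness of $P_D$ and (3.1) give $\|\hat x-y_M\|\le Cd_M$. Hence $\|G\hat x\|\le C\sigma$, and the vector
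$$v=(z-\hat x)/\tau+F\hat x-Fz\in B\hat x$$
has norm at most $C\varepsilon$. Finally, $\operatorname{res}(\hat x)\le\|v\|+\beta\|G\hat x\|$. □

**Lemma 3.3.** *Let $\dim H>3N$. For every $N$-point method there is a problem satisfying Assumption 3.1, with $D=H$, $\mathscr T=I$ and $\mathscr A$ sequentially weakly continuous, such that*
$$\|\mathscr Ax_k\|\ge\Gamma_N/150\qquad(k=1,\dots,N).$$

*Proof.* We first answer the queries, and then construct an operator that agrees with the answers. The notation in this proof is independent of Algorithm 1.

**Step 1: records.** We create at most $2N$ unit vectors $u_i$, called directions. Each is chosen orthogonal to all earlier directions and to all queries made so far, including the current one. Each receives a scale $d_i\in(0,t]$. Put $r_i=\sqrt{d_i\omega(d_i)}$ and $r_0=\sqrt{t\omega(t)}$. For a coefficient vector $b$, extended by zeros when new directions appear, define
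$$a(b)=10\sum_i\omega(d_i)b_iu_i,\qquad Q(b)=\sum_ir_i^2b_i^2,\qquad S(b)=\sum_ir_ib_i^2,$$
$$K(b)=Q(b)+S(b)^2,\qquad K^+(b)=Q(b)+r_0^2+(S(b)+r_0)^2.$$
For $\delta\in(0,t]$, let
$$U_\delta(d)=\int_\delta^{\max\{d,\delta\}}\frac{\omega(s)}s\,ds,\qquad\Phi_\delta(b)=6\sum_i\omega(d_i)b_i+\sum_iU_\delta(d_i)b_i^2.$$
If $d\le s\le d'$, then $\omega(s)/s\le\sqrt{\omega(d)/d}\,\sqrt{\omega(d')/s}$. Integration gives
$$U_\delta(d')\le U_\delta(d)+2\sqrt{\omega(d)/d}\,\sqrt{d'\omega(d')}.\tag{3.6}$$
This also holds for $d'<d$, since $U_\delta$ is nondecreasing.

We keep a finite list of records $(y,b)$, with $y\in H$, $b\ge0$ and $\|b\|=1$. We also keep a point $z$ in the span of the directions. Initially the list is empty and $z=0$. After each query, all records will satisfy:

- **(R1)** $\langle a(b)-a(b'),y-y'\rangle\ge K(b-b')$;
- **(R2)** $\langle a(b),y-z\rangle\ge K^+(b)$;
- **(R3)** $\Phi_\delta(b)\ge U_\delta(t)$ for every $\delta\in(0,t]$.

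**Step 2: answering a query $x$.** Create a direction $v$ of scale $t$. Let $e$ be its unit coefficient vector, and add the record $(z,e)$. It satisfies (R3). For an older record $(y,b)$ we have $v\perp y-z$ and $K(b-e)=K^+(b)$, so (R2) shows that (R1) is preserved.

Let $(y^j,b^j)$ be the records now present. For a probability vector $\pi$, put
$$\bar b=\sum_j\pi_jb^j,\qquad p_i=\sum_j\pi_j(b_i^j-\bar b_i)^2,\qquad p=\sum_ip_i=1-\|\bar b\|^2,\qquad q=\sum_ir_ip_i.$$
Consider the continuous functions
$$f_j(\pi)=\langle a(\bar b)-a(b^j),x-y^j\rangle-Q(\bar b-b^j)-\frac{q^2}9-\Big(S(\bar b-b^j)+\frac{q\sqrt p}3\Big)^2.$$
Note that $\sum_j\pi_jS(\bar b-b^j)=q$. By (R1) and Lemma 2.3, applied to the norms $\sqrt Q$ and $\sqrt S$,
$$\begin{aligned}\sum_j\pi_j\langle a(\bar b)-a(b^j),x-y^j\rangle&=\frac12\sum_{j,k}\pi_j\pi_k\langle a(b^j)-a(b^k),y^j-y^k\rangle\\&\ge\sum_j\pi_jK(\bar b-b^j)+q^2.\end{aligned}\tag{3.7}$$
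Since $p\le1$, it follows that
$$\sum_j\pi_jf_j(\pi)\ge q^2\Big(1-\frac19-\frac{2\sqrt p}3-\frac p9\Big)\ge0.$$
By Lemma 2.2, we can fix $\pi$ with $f_j(\pi)\ge0$ for all $j$.

If $p=0$, put $b=\bar b$. Otherwise let $r=q/(3\sqrt p)$. Since $0<q\le r_0p$, there is $d\in(0,t]$ with $\sqrt{d\omega(d)}=r$. Create a direction $u$ of scale $d$, and put $b=(\bar b,\sqrt p)$. In both cases $b\ge0$ and $\|b\|=1$.

Add the record $(x,b)$, give the answer $a(b)/102$, and replace $z$ by $z'=z-tv$.

**Step 3: the conditions persist.** We have $u\perp x-y^j$, $r^2p=q^2/9$ and $rp=q\sqrt p/3$. So the inequalities $f_j(\pi)\ge0$ are exactly (R1) for the new record. The same is true if $p=0$, because then $q=0$.

Condition (R2) is unchanged for records older than $v$. For $(z,e)$ it reads $10r_0^2\ge6r_0^2$. For $(x,b)$, let $\theta\ge0$ be the coefficient of $v$ in $b$. As $S(b)\le r_0$,
$$K(b-e)=Q(b)+r_0^2-2r_0^2\theta+(S(b)+r_0-2r_0\theta)^2\ge K^+(b)-10r_0^2\theta.$$
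Using $v\perp x-z$ and (R1), we obtain
$$\langle a(b),x-z'\rangle=\langle a(b)-a(e),x-z\rangle+10r_0^2\theta\ge K^+(b).$$

For (R3), observe that
$$\Phi_\delta(\bar b)=\sum_j\pi_j\Phi_\delta(b^j)-\sum_iU_\delta(d_i)p_i.$$
If $p=0$, the last sum vanishes. If $p>0$, then (3.6) gives
$$\sum_iU_\delta(d_i)p_i\le U_\delta(d)p+\frac{2\omega(d)}rq=U_\delta(d)p+6\omega(d)\sqrt p=\Phi_\delta(b)-\Phi_\delta(\bar b).$$
In both cases $\Phi_\delta(b)\ge\sum_j\pi_j\Phi_\delta(b^j)\ge U_\delta(t)$.

**Step 4: every answer is large.** For a record, put $L=\|a(b)\|/10>0$. We have $U_\delta(d_i)\le U_\delta(t)\,\omega(d_i)^2/\omega(\delta)^2$. Therefore (R3) and the Cauchy–Schwarz inequality give
$$U_\delta(t)\le6\sqrt{2N}\,L+U_\delta(t)\frac{L^2}{\omega(\delta)^2}.$$
If $2L\ge\omega(t)$, then $\Gamma_N\le2L$. Otherwise choose $\delta$ with $\omega(\delta)=2L$. Then $U_\delta(t)\le8\sqrt{2N}\,L$, and $\Gamma_N\le(2+8\sqrt2)L\le14L$. Each answer thus has norm $10L/102\ge\Gamma_N/150$.

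**Step 5: the operator.** After $N$ queries, $\|z\|=t\sqrt N=R$. Add the pair $(z,0)$ to the list. By (R1) and (R2), all pairs satisfy
$$\langle a(b)-a(b'),y-y'\rangle\ge Q(b-b'),\qquad b\ge0,\quad\|b\|\le1.\tag{3.8}$$
A finite list with property (3.8) extends to any further point $x$. Indeed, apply Lemma 2.2 to the functions $\langle a(\bar b)-a(b^j),x-y^j\rangle-Q(\bar b-b^j)$. Their $\pi$-average is nonnegative by the identity in (3.7) and Lemma 2.3, so some pair $(x,\bar b)$ can be added. Repeat this along a dense sequence in the finite-dimensional space $E$ spanned by the queries and directions.

By (3.8), $y$ determines $b$. For two listed points at distance $d>0$, monotonicity of $\omega(s)$ and of $\omega(s)/s$ gives
$$\omega(d_i)^2\le\omega(d)^2+\frac{\omega(d)}dr_i^2.$$
Put $X=\|a(b)-a(b')\|$. From (3.8) we have $\|b-b'\|^2\le2$ and $Q(b-b')\le dX$. Hence $X^2\le200\,\omega(d)^2+100\,\omega(d)X$, and so $X\le102\,\omega(d)$.

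Thus $y\mapsto a(b)/102$ extends by continuity to a monotone map $E\to E$ with modulus $\omega$. Let $\mathscr A$ be its composition with $P_E$. This operator is monotone, has modulus $\omega$, and is sequentially weakly continuous. It vanishes at $z$ and agrees with every answer. □

The fixed point tolerance needs a second construction. It starts from a bounded nonlinear version of the shift operator used in lower bounds such as [8].

**Lemma 3.4.** *Let $\dim H>3N$ and $t\le\sigma<\infty$. For every $N$-point method, each of the following occurs on some problem that satisfies Assumption 3.1 and has $\mathscr A$ sequentially weakly continuous:*

(1) *$\|x_N-\mathscr Tx_N\|>\sigma$ or $\operatorname{res}(x_N)\ge t\omega(t)/(512\sigma)$;*

(2) *$\|x_N-\mathscr Tx_N\|\ge t/12$.*

*Proof.* After rescaling lengths we may assume $R=1$. Put $m=2N$ and $h=m^{-1/2}=t/\sqrt2$. For $w\in\mathbb R^m$, define
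$$\vartheta=\max\{0,\max_iw_i-1\},\qquad M_0=0,\qquad M_i=\max\{M_{i-1},w_i-\vartheta\},\qquad\Lambda_i(w)=M_i-M_{i-1}.$$
Then $\Lambda_i\ge0$ and $\sum_i\Lambda_i=M_m\le1$, with equality if $\vartheta>0$. Also $M_i+\vartheta-w_i\ge0$, with equality if $\Lambda_i>0$. For two arguments, these relations give
$$\langle\Lambda-\Lambda',w-w'\rangle\ge\sum_i(\Lambda_i-\Lambda_i')(M_i-M_i')+(M_m-M_m')(\vartheta-\vartheta')\ge\tfrac12\|\Lambda-\Lambda'\|^2.\tag{3.9}$$
Here the sum equals $\frac12\|\Lambda-\Lambda'\|^2+\frac12(M_m-M_m')^2$, and the term after it is nonnegative.

Let $P$ be the projection onto the unit ball of $\mathbb R^m$, and let $\xi_i^*=h(1+1/m)^{-i}$, so that $\|\xi^*\|\le1$. For $\rho\ge h$, define on $\mathbb R^m\times\mathbb R$
$$W(\xi,y)=\Big(hP\xi-\Lambda(\mathbf 1-\xi/h),\ \frac h\rho\psi\Big),\qquad\psi=c\Big(\frac y\rho-\|P\xi-\xi^*\|\Big).$$
At $\xi^*$ we have $M_i=1-(1+1/m)^{-i}$ and $\Lambda=h\xi^*$, so $W(\xi^*,0)=0$. The maps $P$ and $c$ are firmly nonexpansive. Together with (3.9), this gives
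$$\begin{aligned}\langle W-W',(\xi-\xi',y-y')\rangle&\ge\frac h2\|\Lambda-\Lambda'\|^2+h\Big(\|P\xi-P\xi'\|^2+|\psi-\psi'|^2-|\psi-\psi'|\|P\xi-P\xi'\|\Big)\\&\ge\frac h2\Big(\|\Lambda-\Lambda'\|^2+\|P\xi-P\xi'\|^2+|\psi-\psi'|^2\Big)\ge\frac h4\|W-W'\|^2.\end{aligned}$$
Moreover $\|W\|\le2$. By (2.1), $\frac14\omega(h)W$ is monotone with modulus $\omega$. By Lemma 2.4, $I-\frac h2W$ is nonexpansive.

Fix a unit vector $u_0\in H$. For an orthonormal family $u_0,u_1,\dots,u_m$, let $V(\xi,y)=\sum_i\xi_iu_i+yu_0$ and $\widetilde W=VWV^*$. The two problems are:

(1) $D=H$, $\mathscr A=\frac14\omega(h)\widetilde W$, $\mathscr T=P_{u_0^\perp}$, with $\rho=8\sigma$;

(2) $D=u_0^\perp$, $\mathscr A=0$, $\mathscr T=I-\frac h2\widetilde W$, with $\rho=h$.

Both satisfy Assumption 3.1 with $x^*=V(\xi^*,0)$, and $\mathscr A$ is sequentially weakly continuous because $V^*$ has finite rank.

If $\xi_i=0$ for $i\ge k$, then the coordinates $k+1,\dots,m$ of $W(\xi,y)$ vanish. We may therefore choose $u_k$ after seeing $x_k$, orthogonal to $x_1,\dots,x_k$, and answer without fixing the later vectors. At the end, choose $u_{N+1},\dots,u_m$ orthogonal to all $N$ points. Then $(\xi,y)=V^*x_N$ satisfies
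$$\|P\xi-\xi^*\|\ge\sqrt N\,h/e>1/4.$$
In problem (1), $\|x_N-\mathscr Tx_N\|=|y|$. If this is at most $\sigma$, then $|\psi|\ge1/8$, and
$$\|\mathscr Ax_N\|\ge\frac{h\omega(h)}{256\sigma}\ge\frac{t\omega(t)}{512\sigma}.$$
In problem (2), $y=0$, so $|\psi|\ge1/4$ and $\|x_N-\mathscr Tx_N\|\ge h/8\ge t/12$. □

Let $\mathcal E_N(\sigma)$ be the infimum of the numbers $\epsilon$ for which some $N$-point method guarantees $\operatorname{res}(x_N)\le\epsilon$ and $\|x_N-\mathscr Tx_N\|\le\sigma$ on every problem satisfying Assumption 3.1. The value $\sigma=\infty$ corresponds to the VIP alone.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. For every modulus $\omega$, every $R>0$, every $N\ge C_0$ with $\dim H>3N$, and every $\sigma\in[C_0t,\infty]$,*
$$\frac1{662}\Big(\Gamma_N+\frac{t\omega(t)}\sigma\Big)\le\mathcal E_N(\sigma)\le C_0\Big(\Gamma_N+\frac{t\omega(t)}\sigma\Big).$$
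*No $N$-point method guarantees a fixed point tolerance $\sigma<t/12$. The upper bound holds in every dimension.*

*Proof.* Lemmas 3.3 and 3.4 give $\Gamma_N\le150\,\mathcal E_N(\sigma)$ and $t\omega(t)/\sigma\le512\,\mathcal E_N(\sigma)$, as well as the assertion about $\sigma<t/12$.

For the upper bound, let $C_1\ge1$ be an integer that bounds the constants in Lemma 3.2. Run Algorithm 1 with $N'=\lfloor N/(2C_1)\rfloor$ and $\sigma'=\sigma/C_1$. If $C_0$ is large enough, then $N'\ge1$, $N\le4C_1N'$ and $\sigma'\ge t':=R/\sqrt{N'}$. The algorithm uses fewer than $N$ evaluations and meets the tolerance $\sigma$. By Lemma 2.1 and (2.1), $\Gamma_{N'}\le C\Gamma_N$ and $t'\omega(t')\le Ct\omega(t)$. This proves the bound for finite $\sigma$, and letting $\sigma\to\infty$ gives the remaining case. □

Monotone operators are pseudo-monotone, and a nonexpansive $\mathscr T$ with a fixed point is quasi-nonexpansive with $I-\mathscr T$ demiclosed at zero. The problems in Lemmas 3.3 and 3.4 therefore belong to the class of [4], and the lower bounds hold for that class too.

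## 4. Examples

We evaluate Theorem 3.1 for two families of moduli and then examine scheme (1.2).

**Example 4.1.** Let $\omega(r)=Lr^\nu$ with $0<\nu\le1$. The expression in (1.4) is affine in $\delta^\nu$, so
$$\Gamma_N=LR^\nu N^{-\nu/2}\min\Big\{1,\frac1{\nu\sqrt N}\Big\}.$$
The constants in Theorem 3.1 are absolute, so the dependence on $\nu$ as $\nu\to0$ is also sharp.

**Example 4.2.** Let $R=1$ and $a>0$. Let $\omega(r)=\log^{-a}(1/r)$ for $0<r\le e^{-a-1}$, and let $\omega$ be constant afterwards. Substituting $s=\log(1/\delta)$, we get for large $N$
$$\Gamma_N=\inf_{s\ge\frac12\log N}\Big\{s^{-a}+\frac1{\sqrt N}\int_{\frac12\log N}^su^{-a}\,du\Big\}.$$
The infimum is attained at $s=a\sqrt N$. This gives Table 1, whose constants depend on $a$. The last column comes from Example 4.3, and its constants also depend on $\mu$ and $l$.

**Table 1.** Worst-case residuals for $\omega(r)=\log^{-a}(1/r)$ and $\mathscr T=I$.

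| | Optimal order, $N$ evaluations | Lower bound for (1.2), $N$ iterations |
|---|---|---|
| $a>1$ | $N^{-1/2}\log^{1-a}N$ | $\log^{-a}N$ |
| $a=1$ | $N^{-1/2}\log N$ | $\log^{-1}N$ |
| $0<a<1$ | $N^{-a/2}$ | $\log^{-a}N$ |

The exponent changes at $a=1$, where the Dini integral $\int_0^1\omega(r)\,dr/r$ starts to diverge. For $a<1$, a fixed point tolerance of order $N^{-(1-a)/2}\log^{-a}N$ can be met without changing the order of the residual.

**Example 4.3.** *For every modulus $\omega$ and every $N$, there is a monotone problem with modulus $\omega$, $D=H=\mathbb R^2$ and $\mathscr T=I$, and a starting point within distance $R$ of its solution, on which scheme (1.2) satisfies*
$$\min_{1\le n\le N}\min\{\|\mathscr Ah_n\|,\|\mathscr As_n\|,\|\mathscr Ax_{n+1}\|\}\ge\frac\eta{12}\,\omega(R/N).$$
*Here $\eta>0$ depends only on $\mu$ and $l$.*

*Proof.* Put
$$Z=\frac3l,\qquad\Theta=\frac{1+2Z^2}{\sqrt{1-\mu^2}},\qquad\eta=\frac1{1+\Theta},\qquad\delta=\frac R{4N},\qquad w=\frac{\omega(\delta)}3,$$
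and define
$$\mathscr A(\xi,y)=w\Big(\eta\,c\Big(\frac{\xi-R/2}\delta\Big),\ c\Big(\frac y\delta\Big)\Big),\qquad x_0=x_1=(0,\eta\delta).$$
This operator is monotone, has modulus $\omega$ by (2.1), and vanishes at $(R/2,0)$. Since $\mathscr H_n=H$, test (1.3) reduces to $\|\mathscr As_n-\mathscr Ah_n\|\le\mu\|\mathscr Ah_n\|$. Also $x_{n+1}=e_n$ and $h_{n+1}=h_n+k_n(e_n-h_n)$, with $k_n\in\{1,1+\varpi\}$.

Write $\zeta=\tau w/\delta$ for a trial step $\tau$, and $\zeta_n$ for the accepted value. If $\zeta_n\le Z$, iteration $n$ moves the first coordinate by at most $\frac32Z\eta\delta\le\delta$. If this holds for all $n\le N$, the points in the statement have first coordinate at most $N\delta\le R/2-\delta$. Their residuals are then at least $w\eta\ge\eta\,\omega(R/N)/12$.

It remains to prove $\zeta_n\le Z$. This is immediate if $\gamma w/\delta<1$, so assume $\gamma w/\delta\ge1$. Write the second coordinate of $h_n$ as $\eta\delta\theta_n$. We show by induction that $\mu l/2\le\theta_n\le\Theta$ and $\zeta_n\le Z$, starting from $\theta_1=1$.

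Suppose that the bounds on $\theta_n$ and on the earlier steps hold. Then $\mathscr Ah_n=w\eta(-1,\theta_n)$ has norm at most $w$. A trial changes the second coordinate of $\mathscr A$ by $w\min\{\zeta\eta\theta_n,1+\eta\theta_n\}$. Acceptance therefore requires
$$\zeta\theta_n\le\mu\sqrt{1+\theta_n^2}.\tag{4.1}$$
Inequality (4.1) implies $\zeta\le Z$. Such a trial leaves the first coordinate of $\mathscr A$ unchanged, so (4.1) is also sufficient for acceptance. Consequently $\zeta_n\le Z$ and
$$\theta_{n+1}=\theta_n\big(1+k_n\zeta_n(\zeta_n-1)\big),$$
where the factor lies in $[5/8,1+2Z^2]$.

The factor exceeds $1$ only if $\zeta_n>1$. By (4.1) this forces $\theta_n<1/\sqrt{1-\mu^2}$, so $\theta_{n+1}\le\Theta$. The factor is below $1$ only if $\zeta_n<1$. This forces $\theta_n>\mu l$, because some trial lies in $[1,1/l]$ and would otherwise satisfy (4.1). So $\theta_{n+1}\ge\mu l/2$, and the induction is complete. □

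For the moduli of Example 4.2, the worst-case number of iterations that scheme (1.2) needs to reach residual $\epsilon$ is thus at least exponential in $\epsilon^{-1/a}$. Algorithm 1 needs only polynomially many evaluations in $1/\epsilon$.

## 5. Conclusions

For monotone operators with any given modulus of continuity and nonexpansive mappings, we have found the optimal deterministic residual in high dimension up to absolute constants. It is the truncated Dini integral (1.4), plus $t\omega(t)/\sigma$ for a fixed point tolerance $\sigma\ge C_0t$. The lower bound limits every deterministic modification of the algorithm in [4] that accesses the operators through their values. The upper bound shows that, on monotone problems with a known logarithmic modulus, an exponential improvement over that algorithm is possible. We do not know whether randomization can beat $\Gamma_N$, or whether $\Gamma_N$ can be attained without knowing $\omega$.
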